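# Synthetic Graphs with Joint Node-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic graph on the original vertex set cannot both approximate cuts and be node-private. We study a relaxation: the output $H$ is edge-private, and for every vertex $v$ the graph $H-v$ is node-private for $v$.

For graphs with $n$ vertices, $m$ edges and a public degree bound $D$, we give polynomial-time $(\epsilon,\delta)$-private mechanisms that approximate all cuts with expected additive error $\tilde O(\sqrt{mn/\epsilon}\,D^{1/4})$, or $\tilde O(n\sqrt D/(\epsilon\gamma))$ if a factor $1\pm\gamma$ is allowed. With no degree bound, and with negative output weights allowed, the errors are $\tilde O(\sqrt m\,(n/\epsilon)^{2/3})$ and $\tilde O((n/\epsilon)^{4/3}/\gamma)$.

For $\delta\le n^{-2}$ and $D\ge C\log n$, we prove that the additive bounds are optimal up to polylogarithmic factors whenever they beat the empty graph and, in the signed case, independent noise. The multiplicative bounds are optimal for $\gamma$ below an absolute constant, down to the point where the additive bounds take over. This answers the node-level question of Eliáš, Kapralov, Kulkarni and Lee in the relaxed model.

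## 1 Introduction

Suppose that the operator of a social network prepares a synthetic copy of it, and gives each analyst the part spanned by the communities she studies. If the copy is edge differentially private [8], no single friendship is exposed. But edge privacy does not hide that a person has many friends in a certain group. It fails to do so even for people outside the part that the analyst receives, although the true answers to her cut queries do not depend on them.

Eliáš, Kapralov, Kulkarni and Lee [11] showed that an edge-private synthetic graph can approximate all cuts up to $\tilde O(\sqrt{mn/\epsilon})$. They left two problems open. The first, near-linear additive error in polynomial time at the price of a factor $1\pm\gamma$, was recently solved [10, 19]. The second asks which additive and multiplicative guarantees are possible when the whole neighborhood of a vertex must be protected.

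Taken literally, the second problem has a negative answer. An accurate synthetic graph shows roughly where the edges of most vertices go, so node privacy forces an error proportional to the number of edges (Observation 6.1). This argument, however, uses only the synthetic edges *at* the protected vertex. We therefore ask:

*How well can cuts be approximated if removing any person from the synthetic graph gives that person node-level privacy?*

Inputs are graphs on $V=[n]$ with weights in $[0,1]$. We write $\mathcal G_D$ for the class with all weighted degrees at most $D$, where $1\le D\le n$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

**Definition 1.1.** *A mechanism $G\mapsto H$ is $(\epsilon,\delta)$-jointly private on a class of graphs if the following hold for all $G,G'$ in the class, with outputs $H,H'$.*

- **(E)** *If $G,G'$ differ in one pair, then $H,H'$ are $(\epsilon,\delta)$-indistinguishable.*
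- **(N)** *If $G,G'$ differ only in pairs containing $v$, then $H-v,H'-v$ are $(\epsilon,\delta)$-indistinguishable.*

Condition (N) adapts the joint differential privacy of Kearns, Pai, Roth and Ullman [17]. It is needed together with (E), since $H=G$ satisfies (N) alone. Under both conditions, any number of induced subgraphs of $H$ can be handed out at no further privacy cost. Everyone keeps edge privacy, and everyone who is left out keeps node privacy.

Let $\mathrm{cut}_G(S)$ be the weight of the cut $(S,V\setminus S)$, and put
$$\mathrm{err}_\gamma(G,H)=\max_{S\subseteq V}\big(|\mathrm{cut}_H(S)-\mathrm{cut}_G(S)|-\gamma\,\mathrm{cut}_G(S)\big).$$
The cut distance $d_{\rm cut}\ge\mathrm{err}_0$ is defined in Section 3. The notation $\tilde O$ hides powers of $\log(n/\delta)$.

**Theorem 1.2.** *Given $D$ and $m$, there is a polynomial-time mechanism, $(\epsilon,\delta)$-jointly private on $\mathcal G_D$, that outputs a graph $H$ with weights in $[0,1]$. For every $G\in\mathcal G_D$ of total weight at most $m$,*
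$$\mathbb E[d_{\rm cut}(G,H)]\le O\Big(\sqrt{\tfrac{mn}\epsilon}\;D^{1/4}\log^6\tfrac n\delta\Big).$$

For constant $\epsilon$ and inverse-polynomial $\delta$, this error is $o(m)$ already on regular graphs of polylogarithmic degree. A multiplicative error removes the dependence on $m$.

**Theorem 1.3.** *Given $D$ and $\gamma\in(0,1]$, there is a polynomial-time mechanism, $(\epsilon,\delta)$-jointly private on $\mathcal G_D$, that outputs a graph $H$ with weights in $[0,1]$ and has $\mathbb E[\mathrm{err}_\gamma(G,H)]\le\tilde O\big(n\sqrt D/(\epsilon\gamma)\big)$ for every $G\in\mathcal G_D$.*

One may take $D=n$ to cover all graphs. Negative weights allow a better bound.

**Theorem 1.4.** *Given $\gamma\in(0,1]$, there is a polynomial-time mechanism, $(\epsilon,\delta)$-jointly private on all graphs, that outputs a graph $H$ with real weights and has $\mathbb E[\mathrm{err}_\gamma(G,H)]\le\tilde O\big((n/\epsilon)^{4/3}/\gamma\big)$. Given a bound $m$ on the total weight, one can instead obtain $\mathbb E[\mathrm{err}_0(G,H)]\le\tilde O\big(\sqrt m\,(n/\epsilon)^{2/3}\big)$.*

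The exponents in these theorems cannot be improved, even with unlimited running time.

**Theorem 1.5.** *There are absolute constants $C,c>0$ such that the following holds. Let $C\log n\le D\le n$ and $\delta\le n^{-2}$. Consider a mechanism that is $(\epsilon,\delta)$-jointly private on $\mathcal G_D$, and suppose that*

*(a) its output has nonnegative weights, or*

*(b) its output has real weights and $D\le(n/\epsilon)^{2/3}$.*

*If $n\sqrt D/\epsilon\le m\le nD/2$, then some unweighted $G\in\mathcal G_D$ with at most $m$ edges has*
$$\mathbb E[\mathrm{err}_0(G,H)]\ge\Omega\big(\sqrt{mn/\epsilon}\,D^{1/4}\big).$$
*If $(\epsilon\sqrt D)^{-1/2}\le\gamma\le c$, then some $G\in\mathcal G_D$ has $\mathbb E[\mathrm{err}_\gamma(G,H)]\ge\Omega\big(n\sqrt D/(\epsilon\gamma)\big)$.*

Part (b) with $D=(n/\epsilon)^{2/3}$ matches Theorem 1.4. At the upper end of its range it also matches the error $O(n^{3/2}/\epsilon)$ of independent noise. We prove it for arbitrary tables of $(S,T)$-cut estimates, so a different output format does not help.

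For constant $\epsilon$, small constant $\gamma$ and $\delta=n^{-2}$, the optimal errors are as follows. The table ignores polylogarithmic factors and applies where the entries are smaller than the number of edges.

| Requirement | Purely additive | With a factor $1\pm\gamma$ |
|---|---|---|
| Edge privacy only [11, 10, 19] | $\sqrt{mn}$ | $n$ |
| Joint privacy, degree $\le D$, nonnegative output | $\sqrt{mn}\,D^{1/4}$ | $n\sqrt D$ |
| Joint privacy, any degrees, signed output | $\min\{\sqrt m\,n^{2/3},\,n^{3/2}\}$ | $n^{4/3}$ |

### 1.1 Putting our results in context

Edge-private cut release begins with Gupta, Roth and Ullman [13] and Blocki et al. [2], whose efficient mechanisms have error about $n^{3/2}$. The additive problem was settled up to logarithms in [11, 20]. With a factor $1\pm\gamma$, the additive term in polynomial time fell to $n^{5/4+o(1)}$ [1], then $n^{13/12+o(1)}$ [12], then $\tilde O(n)$ [10], and finally $O(n\log n)$ [19].

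This literature offers two ways to meet Definition 1.1:

- Adding independent noise to every pair gives a signed graph with error $O(n^{3/2}/\epsilon)$, which says nothing about sparse graphs.
- Running an edge-private mechanism with parameter about $\epsilon/D$ gives $\tilde O(\sqrt{mnD/\epsilon})$ or $\tilde O(nD/(\epsilon\gamma))$. Neither bound beats the empty graph.

Our theorems show that the correct substitution is $\epsilon/\sqrt D$. To our knowledge, they are the first guarantees under (E) and (N) that are nontrivial on sparse graphs.

Standard node privacy has been studied for graph statistics [3, 16] and graphon estimation [4]. Liu, Bi and Li [21] release node-private networks under a statistical model, using a held-out set of vertices. These works do not give worst-case guarantees for all cuts. Our guarantee is weaker than standard node privacy: a vertex whose own synthetic edges are disclosed is protected only at the edge level.

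Several ingredients come from earlier work:

- The mirror descent framework is that of [11], following [13, 15].
- Noisy power iteration was analyzed by Hardt and Price [14].
- The $\sqrt D$ sensitivity of neighborhood sums is used in private graph neural networks [22].
- Approximating well-connected pieces and recursing on the remaining edges follows [1, 12].
- Certifying expansion by a product of averaging operators goes back to Khandekar, Rao and Vazirani [18].
- Our lower bounds use fingerprinting [6, 9], in the score form of [7].

## 2 Our techniques

The mechanisms of [10, 11] solve a semidefinite program on the whole graph, so the edges at $v$ can affect every part of the solution. We instead give each vertex a *record*, and let $H_{uv}$ depend only on the records of $u$ and $v$. A record grows only by receiving noisy sums with one term from each other vertex. Vertex $v$ may change its own record greatly, but it moves the vector of everybody else's sums by only $O(\sqrt D)$ in Euclidean norm.

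**Finding a violated cut.** Mirror descent needs bounded vectors on which the current error matrix $\Delta$ is large. The power method does not keep its vectors bounded, and truncating them may destroy the signal it is amplifying. We let each vertex divide its coordinate by a weight that only increases. The inequality $M^2-I\preceq M(M^2-I)M$ shows that this loses nothing. After logarithmically many steps, the weights themselves certify an upper bound on the cut norm of $\Delta$.

**Controlling the synthetic graph.** The synthetic edges at $v$ depend on its hidden record, so they threaten privacy just as its real edges do. A logistic parametrization keeps their weights below $1$, and a feedback term keeps their sum $O(D)$. After $T$ iterations the error is about $m/\sqrt T+n\sqrt{TD}/\epsilon$, which gives Theorem 1.2.

**Multiplicative error.** We cannot compute an expander decomposition of a synthetic graph, since post-processing all of $H$ does not preserve (N). Instead, the vertices repeatedly average random numbers with their neighbors, double them, and round them to a random grid. The sequence of grid cells is the name of a cluster. Few edges join different clusters, and the clusters satisfy a Poincaré inequality that converts additive error into relative error.

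**Lower bounds.** Fingerprinting shows that an accurate estimate of the number of edges from $u$ to a set $T$ is correlated with the individual edges $uv$. We split this correlation in two. The part that survives the removal of $v$ is limited by (N), and the remainder is limited by (E). The remainder is smaller for nonnegative outputs, which explains the gap between Theorems 1.3 and 1.4.

## 3 Preliminaries

### 3.1 Matrices and norms

We identify a graph with its adjacency matrix. We write $G(S,T)=\mathbf 1_S^\top G\mathbf 1_T$ and
$$d_{\rm cut}(G,H)=\max_{S,T\subseteq V}|G(S,T)-H(S,T)|.$$
For disjoint $S,T$ we have $2G(S,T)=\mathrm{cut}_G(S)+\mathrm{cut}_G(T)-\mathrm{cut}_G(S\cup T)$, so the error on such a pair is at most $\frac32\mathrm{err}_0$. The Laplacian $L_G=\mathrm{diag}(G\mathbf 1)-G$ satisfies $\mathbf 1_S^\top L_G\mathbf 1_S=\mathrm{cut}_G(S)$. These identities also hold for signed graphs.

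For a positive vector $\omega$, let $\omega(S)=\sum_{v\in S}\omega_v$ and $\|x\|_\omega^2=\sum_v\omega_vx_v^2$. We say that $\omega$ *dominates* a symmetric matrix $\Delta$ if $-\mathrm{diag}(\omega)\preceq\Delta\preceq\mathrm{diag}(\omega)$. In that case
$$|x^\top\Delta y|\le\|x\|_\omega\|y\|_\omega\quad\text{for all }x,y.\tag{1}$$
The function $\mathrm{clip}$ truncates each coordinate to $[-1,1]$.

### 3.2 Approximate differential privacy

Random variables $X,X'$ are $(\epsilon,\delta)$-indistinguishable if $\mathbb P(X\in E)\le e^\epsilon\,\mathbb P(X'\in E)+\delta$ for every event $E$, and vice versa.

**Theorem 3.1** (Gaussian composition [5]). *Suppose that two adaptive processes output, in step $i$, a vector determined by the previous outputs plus noise $N(0,\nu_i^2I)$. Suppose that for every common history the two vectors are within Euclidean distance $s_i$. Let $\rho=\sum_is_i^2/(2\nu_i^2)$. Then the output sequences are $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-indistinguishable.*

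**Lemma 3.2.** *If $X,X'$ are $(\epsilon,\delta)$-indistinguishable, $\epsilon\le1$ and $|f|\le B$, then*
$$|\mathbb Ef(X)-\mathbb Ef(X')|\le2\epsilon\min\{\mathbb E|f(X)|,\mathbb E|f(X')|\}+2\delta B.$$

*Proof.* Integrating the definition over level sets gives $\mathbb Ef^+(X)\le e^\epsilon\mathbb Ef^+(X')+\delta B$ and $\mathbb Ef^-(X)\ge e^{-\epsilon}\mathbb Ef^-(X')-\delta B$. Subtract, and use the symmetries $f\leftrightarrow-f$ and $X\leftrightarrow X'$. □

## 4 Algorithm

Each vertex $v$ has a record $\kappa_v$, which initially holds its own random coins and some shared coins. A *query* is given by functions $\phi_{uv}=\phi_{uv}(\kappa_u,\kappa_v,G_{uv})\in[-1,1]$. It appends to each record $\kappa_u$ the answer
$$y_u=\sum_{v\ne u}\phi_{uv}+N(0,\nu^2),$$
with independent noise. The *load* of $v$ in this query is $\sum_u\phi_{uv}^2$. A *mask* is a set $R$ of pairs in which the membership of $uv$ is determined by $\kappa_u$ and $\kappa_v$. We write $G_R$ for the restriction of $G$ to $R$.

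Let $\ell=\lceil C_0\ln(n/\delta)\rceil$ for a large constant $C_0$. Given a step length $\eta\le1/2$, set
$$\xi=\frac{\ell^4\sqrt D}{\epsilon\eta},\qquad\nu=\frac\xi\ell.\tag{2}$$
We run our algorithms only when $\xi\le D$, and they make at most $\ell^5/\eta^2\le n^2$ queries. Call $v$ *quiet* if every noise term in its record has absolute value at most $\xi$. A vertex fails to be quiet with probability at most $2n^2e^{-\ell^2/2}\le\delta n^{-30}$.

"With high probability" means with failure probability $O(n^{-20})$ for Algorithms 1 and 3, and $O(n^{-10})$ for procedures that call them. The fitted weights lie in $[0,1]$, so such failures contribute $O(n^{-8})$ to expected errors. We omit these terms.

### 4.1 Certifying the cut norm

Let $\Delta$ be symmetric with zero diagonal, where $\Delta_{uv}\in[-1,1]$ is a function of $G_{uv}$ and the current records of $u$ and $v$. In the following algorithm, coordinate $v$ of every vector is computed from $\kappa_v$.

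**Algorithm 1: Certify$(\Delta)$**

1. Set $w=\mathbf 1$. Draw $\ell$ batches, each of $\ell$ independent vectors $x\sim N(0,I/\ell)$.
2. For $i=1,\dots,\ell$:
   - For every $x$ in batches $i,\dots,\ell$, query $y=\Delta\,\mathrm{clip}(x)+\text{noise}$.
   - Increase each $w_v$ by $2\sqrt\ell\,\max\{|y_v|:y\text{ from batch }i\}$.
   - In batches $i+1,\dots,\ell$, replace $x_v$ by $2y_v/w_v$.
3. Return $\omega=2w$.

**Lemma 4.1.** *Algorithm 1 makes at most $\ell^3$ queries, and their answers $y^1,y^2,\dots$ satisfy $\omega(V)\le2n+4\sqrt\ell\sum_j\|y^j\|_1$. With high probability, $\omega$ dominates $\Delta$.*

*Proof.* The first sentence is immediate. For the second, consider the process without clipping. Let $W_i$ be $\mathrm{diag}(w)$ after step $i$. It depends only on batches $1,\dots,i$. Conditioned on those batches, the remaining vectors $x$ are independent with law $N(0,\Sigma_i)$, where
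$$\Sigma_0=I/\ell,\qquad\Sigma_i=4W_i^{-1}(\Delta\Sigma_{i-1}\Delta+\nu^2I)W_i^{-1}.$$
The largest absolute value of $\ell$ independent copies of a centered Gaussian exceeds their standard deviation, except with probability $0.69^\ell$. So with high probability all diagonal entries of all $\Sigma_i$ are at most $1/\ell$. Each coordinate then leaves $[-1,1]$ with probability at most $2e^{-\ell/2}$. Hence the clipped and unclipped processes agree with high probability.

We claim that, with $c_i=\ell n^24^{-i}$,
$$\Delta W_i^{-1}\Delta\preceq W_i+c_iW_i\Sigma_iW_i.\tag{3}$$
For $i=0$ this follows from $\Delta^2\preceq n^2I$. Assume (3) and put $M=W_i^{-1/2}\Delta W_i^{-1/2}$. Then $M^2-I\preceq c_iW_i^{1/2}\Sigma_iW_i^{1/2}$. Since $(M^2-I)^2\succeq0$,
$$M^2-I\preceq M(M^2-I)M\preceq c_iW_i^{-1/2}\Delta\Sigma_i\Delta W_i^{-1/2}.$$
Equivalently, $\Delta W_i^{-1}\Delta\preceq W_i+c_i\Delta\Sigma_i\Delta$. Now $W_{i+1}\succeq W_i$ and $\Delta\Sigma_i\Delta\preceq\frac14W_{i+1}\Sigma_{i+1}W_{i+1}$, which give (3) for $i+1$.

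If all vertices are quiet, every answer has absolute value at most $2n$, so $\mathrm{tr}\,W_\ell\le5\ell^{3/2}n^2$. For $i=\ell$, inequality (3) then gives $M^2\preceq(1+c_\ell\,\mathrm{tr}\,W_\ell)I\preceq4I$. □

### 4.2 Precision analysis

Let $\sigma(\theta)=1/(1+e^{-\theta})$. We use that $\sigma$ is increasing, that $\sigma'\le\sigma$, and that $\sigma(\theta+\eta)\le2\sigma(\theta)$.

**Algorithm 2: Fit$(R)$**

1. Set $\Theta_{uv}=-\ln n$ for $uv\in R$, and $T=\lceil\ell/\eta^2\rceil$.
2. For $t=1,\dots,T$:
   - Let $H_t=\sigma(\Theta)$ on $R$ and $0$ elsewhere. Let $\Delta_t=G_R-H_t$.
   - Run Certify$(\Delta_t)$, obtaining $\omega_t$. Let $x^j$ be its clipped query vectors, $y^j$ the answers, and $s^j=\mathrm{sign}(y^j)$.
   - Query $\Delta_t\mathbf 1$. Set $b_v=1$ if the answer at $v$ is below $-\xi$, and $b_v=0$ otherwise.
   - Add $\eta\Phi_{uv}$ to $\Theta_{uv}$, where $\Phi_{uv}=\frac1{2\ell^3}\sum_j(s^j_ux^j_v+s^j_vx^j_u)-b_u-b_v$.
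3. Return $H=\frac1T\sum_tH_t$ and $\omega=\frac1T\sum_t\omega_t$.

By induction, $H_{uv}$ is a function of $\kappa_u$ and $\kappa_v$, and $\omega_v$ is a function of $\kappa_v$. Also, $\Phi_{uv}\in[-3,1]$.

**Lemma 4.2.** *Let $d_v$ be the degree of $v$ in $G_R$. If $v$ is quiet, then its degree in every $H_t$ is at most $2d_v+4\xi$, whatever the other records contain.*

*Proof.* The initial degree is at most $1\le\xi$. If the degree exceeds $d_v+2\xi$, then $b_v=1$. In that case $\Phi_{uv}\le0$ for all $u$, and the degree does not grow. Otherwise it at most doubles. □

**Lemma 4.3.** *Let $m$ be the total weight of $G_R$. With high probability, $\omega$ dominates $G_R-H$ and $\omega(V)\le\ell^4(\eta m+n\xi)$.*

*Proof.* Domination follows by averaging Lemma 4.1 over $t$. For the second claim, assume that all vertices are quiet and consider
$$\Psi(\Theta)=\sum_{e\in R}\big(\ln(1+e^{\Theta_e})-G_e\Theta_e\big).$$
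This is nonnegative because $G_e\in[0,1]$, and initially it is at most $n+m\ln n$. By Lemma 4.2, $H_t$ has total weight at most $2(m+n\xi)$. Taylor's theorem therefore bounds the change of $\Psi$ in iteration $t$ by
$$-\eta\sum_e(\Delta_t)_e\Phi_e+18\eta^2(m+n\xi).$$
If $b_v=1$, then $(\Delta_t\mathbf 1)_v<0$. Hence
$$\sum_e(\Delta_t)_e\Phi_e=\frac1{2\ell^3}\sum_j(s^j)^\top\Delta_tx^j-b^\top\Delta_t\mathbf 1\ge\frac1{2\ell^3}\sum_j\|y^j\|_1-\frac{n\xi}2.$$
Summing over $t$ shows that the average of $\frac1{2\ell^3}\sum_j\|y^j\|_1$ is at most
$$\frac{n\xi}2+\frac{n+m\ln n}{\eta T}+18\eta(m+n\xi)=O(\eta m+n\xi).$$
Lemma 4.1 gives $\omega(V)=O(\ell^{7/2})(\eta m+n\xi)$, which suffices when $C_0$ is large. □

### 4.3 Privacy analysis

**Lemma 4.4.** *Consider an algorithm that makes at most $\ell^5/\eta^2$ queries, where query $i$ has the noise (2) for a fixed value $D=D_i\ge1$. Suppose that for every input in the class, a quiet vertex has load at most $7D_i$ in query $i$, whatever the other records contain. If each $H_{uv}$ is a function of $\kappa_u$ and $\kappa_v$, then $H$ is $(\epsilon/2,\delta)$-jointly private on the class.*

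*Proof.* Fix all the initial coins. For (E), consider a common history of all records. Changing one pair changes two coordinates of the next query, each by at most $2$. So $s_i^2\le8$.

For (N), let $G,G'$ differ only at $v$. Fix also the noise terms of $v$, to the same values in both executions, and suppose that they make $v$ quiet. Take the answers at $V\setminus\{v\}$ as the outputs in Theorem 3.1.

Given a common history of these outputs, $\kappa_v$ is determined in each execution, although it may differ between the two. For $u\ne v$, every term of $y_u$ other than $\phi_{uv}$ is the same in both executions. The load bound thus gives $s_i\le2\sqrt{7D_i}$.

In both cases $s_i^2\le28D_i$, so $\rho\le14\epsilon^2/\ell$. Theorem 3.1 gives $(\epsilon/2,\delta/2)$-indistinguishability. The event that $v$ is not quiet adds at most $\delta/2$. Finally, $H-v$ is a function of the records other than $\kappa_v$. □

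*Proof of Theorem 1.2.* We may assume $m\le nD/2$. Put $\beta=n\sqrt D/\epsilon$ and $\eta=\ell^2\sqrt{\beta/m}$. If $\eta>1/2$, the empty graph has the required error. Otherwise $\xi=\eta m/n\le D$, and we run Fit on the mask of all pairs.

By Lemma 4.2, the load of a quiet vertex is at most $\sum_u|(\Delta_t)_{uv}|\le3D+4\xi\le7D$. Lemma 4.4 gives privacy. Lemma 4.3 and (1) give $d_{\rm cut}(G,H)\le2\ell^6\sqrt{m\beta}$ with high probability. □

## 5 Multiplicative approximation

In this section $\eta=\gamma/\ell^{21}$. We maintain a mask $R$ of *active* pairs, initially all pairs. Each phase assigns final weights to some active pairs and removes them from $R$.

### 5.1 Clustering

Suppose that each vertex has computed a weight $w_v\in[\xi/\eta,\,3n^2]$ that is at least its degree in $G_R$. The next algorithm gives each vertex a label. A *cluster* is the set of vertices with a given label.

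**Algorithm 3: Cluster$(R,w)$**

1. Give all vertices the empty label. Draw $\ell$ batches of $\ell$ independent vectors $x\sim N(0,I/(2\ell))$. Set $K=\ell^6$.
2. For $i=1,\dots,\ell$:
   - Let $G_i$ be the part of $G_R$ inside the current clusters.
   - For every $x$ in batches $i,\dots,\ell$, repeat the following $K$ times: query $y_u=\sum_v(G_i)_{uv}\,\mathrm{clip}(x_u-x_v)+\text{noise}$, and replace $x_u$ by $x_u-y_u/(2w_u)$. Then double $x$.
   - For every $x$ in batch $i$, draw a shared uniform $\theta\in[0,1)$ and append $\lfloor\sqrt\ell\,x_v+\theta\rfloor$ to the label of $v$.

**Lemma 5.1.** *The expected weight of $G_R$ between different clusters is $O(w(V)/\sqrt\ell)$. With high probability, for every $S\subseteq V$ there is a vector $c$, constant on each cluster, such that*
$$\|\mathbf 1_S-c\|_w^2\le\ell^{14}\,\mathrm{cut}_G(S)+1.$$

*Proof.* Again we first omit clipping. Put $W=\mathrm{diag}(w)$ and $P_i=I-\frac12W^{-1}L_{G_i}$. This is a stochastic matrix that acts within the current clusters. The eigenvalues of $W^{-1/2}L_{G_i}W^{-1/2}$ lie in $[0,2]$, so $P_i$ is a contraction in $\|\cdot\|_w$.

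Condition on the batches and shifts used before stage $i$. After the doubling in stage $i$, the vectors of batches $i,\dots,\ell$ are independent with a common law $N(0,\Sigma_i)$. If $x_u-x_v$ has variance above $1/\ell$ under this law, then $u$ and $v$ receive the same $\ell$ grid cells with probability at most $0.69^\ell$. So with high probability, initially and after every stage,
$$\mathrm{Var}(x_u-x_v)\le1/\ell\quad\text{whenever }u,v\text{ share a cluster.}\tag{4}$$

*Clipping.* During a stage, a difference within a cluster is a convex combination of such differences from the start of the stage, plus noise. The noise has standard deviation at most $K\nu/\min_vw_v\le1/\ell$. By (4), the total standard deviation is at most $2/\sqrt\ell$. Thus with high probability no clipping occurs.

*Edges between clusters.* At the start of stage $i$, subtract from $x$ on each cluster its value at one representative. The result $x'$ satisfies $\mathbb E\|x'\|_w^2\le w(V)/\ell$ by (4). Since $\lambda(1-\lambda/2)^{2K}\le1/K$ on $[0,2]$,
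$$\mathbb E\,(P_i^Kx)^\top L_{G_i}(P_i^Kx)\le\frac{w(V)}{K\ell}.$$
Each of the $K$ independent noise vectors adds at most $\sum_v\nu^2/(2w_v)\le w(V)/(2K^2)$ to this expectation. After doubling, we therefore have $\mathbb E\,x^\top L_{G_i}x\le4w(V)/K$.

A shifted grid separates $u$ and $v$ with probability at most $\sqrt\ell\,|x_u-x_v|$. The total weight of $G_i$ is at most $w(V)/2$. By Cauchy–Schwarz, one grid cuts expected weight at most $\sqrt{2\ell/K}\,w(V)$. There are $\ell^2$ grids, which gives the first claim.

*The Poincaré inequality.* Let $\Pi=P_\ell^K\cdots P_1^K$. Then $\Sigma_\ell\succeq4^\ell\,\Pi\Pi^\top/(2\ell)$. By (4), two rows of $\Pi$ from the same cluster are within distance $2^{1-\ell}$. For $z=\mathbf 1_S$, the vector $\Pi z$ is thus within $2^{1-\ell}\sqrt n$, in every coordinate, of a vector $c$ that is constant on clusters.

For each $i$ we have $\|z-P_iz\|_w^2\le\frac12z^\top L_{G_i}z\le\frac12\mathrm{cut}_G(S)$. Telescoping over the $\ell^7$ contractions in $\Pi$ gives $\|z-\Pi z\|_w^2\le\frac12\ell^{14}\mathrm{cut}_G(S)$. The claim follows from $\|z-c\|_w^2\le2\|z-\Pi z\|_w^2+2\|\Pi z-c\|_w^2$. □

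### 5.2 One phase

Lemma 4.3 bounds only the sum of the $\omega_v$, whereas Lemma 5.1 calls for a bound at every vertex. We set aside the vertices with large $\omega_v$. This can unbalance the degrees of other vertices, so we repeat until the degrees agree.

**Algorithm 4: One phase**

1. Query the degrees in $G_R$, with answers $y_v$. Set $w_v=\max\{y_v,0\}+\xi/\eta$ and $\tau_v=\ell^5\eta w_v$.
2. Run Cluster$(R,w)$. Let $R'$ be the active pairs inside clusters.
3. Run Fit$(R')$, obtaining $H'$ and $\omega$. Let $\Delta=G_{R'}-H'$.
4. Query $\Delta\mathbf 1$, and add the absolute value of the answer at $v$ to $\omega_v$. Let $B_1=\{v:\omega_v>\tau_v\}$.
5. For $i=1,\dots,\ell$, query $\Delta\mathbf 1_{B_i}$. Let $B_{i+1}$ contain the vertices $v\notin B_1\cup\dots\cup B_i$ whose answer exceeds $3\tau_v$ in absolute value.
6. Let $B=\bigcup_iB_i$. Give each pair of $R'$ with no endpoint in $B$ its weight in $H'$, and remove it from $R$.

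**Lemma 5.2.** *Let $m$ and $m'$ be the total weights of $G_R$ before and after a phase. Let $\Delta'$ be the restriction of $\Delta$ to the pairs removed from $R$. Then $\mathbb E[m']\le\frac18(m+n\xi/\eta)$, and with high probability*
$$|\mathrm{cut}_{\Delta'}(S)|\le5\ell^{20}\eta\,(\mathrm{cut}_G(S)+1)\quad\text{for all }S.$$

*Proof.* Assume that all vertices are quiet and that the conclusions of Lemmas 4.3 and 5.1 hold. The weights $w$ meet the assumptions of Section 5.1. Moreover, $w(V)\le2(m+n\xi/\eta)$ and $\tau_v\ge\xi\ge1$. By (1), $\|\Delta\mathbf 1\|_1\le\ell^4(\eta m+n\xi)$. So after step 4 we have $\omega(V)\le3\ell^4(\eta m+n\xi)$.

Let $\bar\omega=\max\{\omega,\tau\}$. This vector dominates $\Delta$ and equals $\tau$ outside $B_1$. Each $v\in B_{i+1}$ has $|(\Delta\mathbf 1_{B_i})_v|>2\bar\omega_v$. Applying (1) to $\mathbf 1_{B_i}$ and a sign vector supported on $B_{i+1}$ gives
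$$2\bar\omega(B_{i+1})\le\sqrt{\bar\omega(B_{i+1})\,\bar\omega(B_i)}.$$
Hence $\bar\omega(B_{i+1})\le\bar\omega(B_i)/4$. It follows that $B_{\ell+1}=\emptyset$ and $\tau(B)\le\frac43\omega(V)$. Thus $w(B)\le\frac4\ell(m+n\xi/\eta)$. An edge stays active only if it touches $B$ or joins two clusters, so Lemma 5.1 gives the bound on $\mathbb E[m']$.

For $v\notin B$ we have $|(\Delta\mathbf 1)_v|\le2\tau_v$ and $|(\Delta\mathbf 1_{B_i})_v|\le4\tau_v$ for all $i$. Therefore $|(\Delta'\mathbf 1)_v|\le(4\ell+2)\tau_v$. Since $\tau$ dominates $\Delta'$, the vector $5\ell\tau$ dominates $L_{\Delta'}$.

This Laplacian annihilates every vector that is constant on clusters. With $c$ from Lemma 5.1,
$$|\mathrm{cut}_{\Delta'}(S)|=|(\mathbf 1_S-c)^\top L_{\Delta'}(\mathbf 1_S-c)|\le5\ell^6\eta\,\|\mathbf 1_S-c\|_w^2.\qquad\square$$

*Proof of Theorem 1.3.* If $\xi>D$, the empty graph has error at most $n\xi$, which suffices. Otherwise run $J=3\lceil\log_2n\rceil$ phases, and then use Fit to assign weights to the pairs that are still active.

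We have $J+1\le\ell/10$, and a phase makes at most $3\ell^4/\eta^2$ queries. The queries in steps 1 and 2 have load at most $D$. All other queries have load at most $7D$ at quiet vertices, by Lemma 4.2. Labels and membership in $B_i$ are computed from a vertex's own record, so $R$ and $R'$ are masks. Lemma 4.4 now gives privacy.

By Lemma 5.2, the phases together contribute error at most $\gamma(\mathrm{cut}_G(S)+1)$ to each cut. They leave expected active weight at most $n^28^{-J}+n\xi/\eta$. By Lemma 4.3, the last call has expected maximum error $O(\ell^4n\xi)=O(\ell^{29}n\sqrt D/(\epsilon\gamma))$. □

### 5.3 Unbounded degrees

We lower the degree bound as the active graph becomes sparser, and treat vertices above the bound with independent noise.

We use one standard estimate. If at most $N$ pairs carry independent $\mathrm{Lap}(2/\epsilon)$ noise, then Bernstein's inequality and a union bound show that the expected maximum absolute noise over all $2^n$ cuts is
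$$O\big((\sqrt{Nn}+n)/\epsilon\big).\tag{5}$$

*Proof of Theorem 1.4.* Put $D_*=(n/\epsilon)^{2/3}$, so that $n\sqrt{D_*}/\epsilon=D_*^2=(n/\epsilon)^{4/3}$. If $D_*>n$, the empty graph suffices. Otherwise define $D_j=\min\{n,2^{J-j}D_*\}$ for $j=1,\dots,J$, and let $\xi_j$ be given by (2) with $D=D_j$.

If $\xi_J>D_*/4$, we add Laplace noise to every pair. By (5) the error is $O(n^{3/2}/\epsilon)\le O(nD_*)\le O(n\xi_J)$, as required. So assume $\xi_J\le D_*/4$, which implies $\xi_j\le D_j/4$ for all $j$.

Run phase $j$ with parameter $D_j$, and the last call to Fit with $D_J$. If $D_j<n$, begin phase $j$ with an extra query for the active degrees. Call a vertex a *hub* if its answer exceeds $D_j/2$. Remove every active pair $uv$ containing a hub from $R$, and give it the weight $G_{uv}+\mathrm{Lap}(2/\epsilon)$. These weights are never used in later queries.

*Privacy.* After the extra query, a quiet vertex has active degree at most $D_j$, whatever the other records contain. In the extra query itself, its load is at most $D_{j-1}\le2D_j$. So the proof of Lemma 4.4 applies to the records, on the class of all graphs.

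The Laplace noise can be drawn for all pairs in advance, which costs $\epsilon/2$ in (E). It costs nothing in (N), because the noisy pairs outside $v$ do not depend on the edges at $v$.

*Error.* Let $m_j$ be the active weight before phase $j$. Since $\xi_{j+1}\ge\xi_j/\sqrt2$, Lemma 5.2 gives $\mathbb E[m_j]\le n^28^{1-j}+n\xi_j/\eta$ by induction. The first term is at most $1$ whenever $D_j<n$.

A quiet hub has active degree at least $D_j/4$, so phase $j$ creates at most $8m_j/D_j$ of them. The total number $h$ of hubs therefore satisfies
$$\mathbb E[h]\le\tilde O\Big(\frac n{\epsilon\gamma^2\sqrt{D_*}}\Big)=\tilde O(D_*/\gamma^2).$$
By (5) with $N=hn$ and Jensen's inequality, the hubs contribute error $\tilde O(n\sqrt{D_*}/(\epsilon\gamma))$. The other pairs are analyzed as in Theorem 1.3, with the same bound.

For the additive statement, use $\mathrm{err}_0\le\mathrm{err}_\gamma+\gamma m$ with $\gamma=D_*/\sqrt m$. If this value exceeds $1$, output the empty graph. □

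### 5.4 Implementation remarks

Each mechanism makes at most $n^2$ queries and spends $\tilde O(n^2)$ operations per query. We count real arithmetic, elementary functions, and Gaussian or Laplace sampling as unit operations. No semidefinite program is solved. We have not optimized the powers of $\ell$.

## 6 Lower bounds

We first show why the standard definition has to be relaxed.

**Observation 6.1.** *Let $D\le n/3$ be an integer and let $\delta\le1/10$. If the whole output $H$ is $(\epsilon,\delta)$-node-private on $\mathcal G_D$, then some $G\in\mathcal G_D$ has $\mathbb E[\mathrm{err}_0(G,H)]=\Omega(nD)$.*

*Proof.* Form $\lfloor n/(3D)\rfloor$ blocks, each with three sets of $D$ vertices. Join each vertex $u$ of the first set to all of the second set or to all of the third, according to a fair coin. Let $T_0$ and $T_1$ be the unions of the second and third sets.

By privacy, the sign of $H(u,T_0)-H(u,T_1)$ mispredicts the coin with probability at least $(1-\delta)/(1+e^\epsilon)\ge1/5$. In that case this difference has error at least $D$. Grouping the vertices $u$ by the sign of their error bounds the total by the errors of four $(S,T)$-cuts. □

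We prove part (b) of Theorem 1.5 in a more general setting. The mechanism may output any table with one estimate for each pair of disjoint sets $S,T$. Condition (E) applies to the whole table, and (N) applies to the entries with $v\notin S\cup T$. A signed graph gives such a table. In both parts, let $\alpha$ denote the largest error over disjoint pairs $S,T$.

**The hard distribution.** Let $\beta=n\sqrt D/\epsilon$, and assume $\beta\le m\le nD/2$. Put
$$p=\frac D{1000n},\qquad N=\Big\lfloor\frac n{\epsilon\sqrt D}\Big\rfloor,\qquad k=\Big\lfloor\frac m{DN}\Big\rfloor\ge\frac m{2\beta}.$$
Take a set $X$ of $\lfloor n/2\rfloor$ vertices and disjoint groups $T_1,\dots,T_k$ of $N$ further vertices each. For $u\in X$ and $j\le k$, draw $\mu_{uj}\in[p,2p]$ independently with density
$$\pi(\mu)=30(\mu-p)^2(2p-\mu)^2/p^5.$$
This density vanishes at both endpoints and satisfies $\int(\pi')^2/\pi=40/p^2$. Join $u$ to each vertex of $T_j$ independently with probability $\mu_{uj}$.

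Given $\mu$, all expected degrees are at most $D/1000$. Since $D\ge C\log n$, all degrees are at most $D-1$, except with probability $n^{-10}$. In that case the graph has at most $kND\le m$ edges. We let the mechanism output zeros outside $\mathcal G_D$. This changes the expected error by $O(n^{-8})$, and replaces $\delta$ by $\delta'=O(n^{-2})$ in the averaged uses of Lemma 3.2 below.

**Estimators.** Fix $j$ and write $\mu_u=\mu_{uj}$. Let $[t]$ denote $t$ truncated to $[0,2p]$. We define an estimate $f_u$ of $\mu_u$. For each $v\in T_j$ we also define a version $f_u^v$ that uses only the part of the output protected by (N) for $v$.

In case (a), set
$$f_u=[H(u,T_j)/N],\qquad f_u^v=[H(u,T_j\setminus\{v\})/N].$$
The truncation is concave on $[0,\infty)$ and vanishes at $0$. So $[t]-[t-h]\le(h/t)[t]$ for $0\le h\le t$ and $t>0$. Hence
$$\sum_{v\in T_j}|f_u-f_u^v|\le2p.\tag{6}$$

In case (b), let $U$ be a uniformly random subset of $\bigcup_iT_i$. Let $H^U$ be an unweighted graph on $X\cup U$ that minimizes the largest disagreement with the table entries inside $X\cup U$, with ties broken by a fixed rule. Its $(S,T)$-cuts on disjoint pairs are within $2\alpha$ of those of $G$. Set
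$$F_u(U)=[2H^U(u,U\cap T_j)/N],\qquad f_u=\mathbb E_UF_u(U),\qquad f_u^v=\mathbb E_U\big(F_u(U)\mid v\notin U\big).$$
The numbers $f_u-f_u^v$ are degree-one Fourier coefficients of $F_u$. Bessel's inequality and Cauchy–Schwarz give
$$\sum_{v\in T_j}|f_u-f_u^v|\le2p\sqrt N.\tag{7}$$
Here $D\le(n/\epsilon)^{2/3}$ implies $\epsilon p\sqrt N\le1/1000$. So in both cases, (6) or (7) yields
$$2\epsilon\sum_{v\in T_j}|f_u-f_u^v|\le1/250.\tag{8}$$

**Lemma 6.2.** *For every $j$, the average of $\mathbb E(f_u-\mu_u)^2$ over $u\in X$ is at least $p^2/160$.*

*Proof.* Define the scores and their total correlation with the estimates by
$$a_{uv}=\frac{G_{uv}-\mu_u}{\mu_u(1-\mu_u)},\qquad\Gamma=\sum_{u\in X}\sum_{v\in T_j}\mathbb E[a_{uv}f_u].$$
Let $g_u(t)=\mathbb E(f_u\mid\mu_u=t)$. Differentiating the likelihood gives $\mathbb E\,g_u'(\mu_u)=\sum_v\mathbb E[a_{uv}f_u]$. Integration by parts and Cauchy–Schwarz give
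$$\mathbb E\,g_u'(\mu_u)=1-\int(g_u(t)-t)\,\pi'(t)\,dt\ge1-\frac{\sqrt{40\,\mathbb E(f_u-\mu_u)^2}}p.$$
It therefore suffices to show that $\Gamma\le|X|/2$. We split $f_u=f_u^v+(f_u-f_u^v)$.

*The part limited by (N).* Fix $v$ and condition on $\mu$. Let $G'$ be $G$ with the edges at $v$ resampled. Put $Z=\sum_ua_{uv}f_u^v$. Let $Z'$ use the same scores, but with $f_u^v$ computed from the output on $G'$.

The scores are centered, mutually independent, and independent of $G'$. Since $\mu_u(1-\mu_u)\ge p/2$, we get $\mathbb EZ'=0$, $\mathbb E(Z')^2\le4np$ and $|Z|,|Z'|\le2n$. Applying Lemma 3.2 for fixed $G,G'$ and averaging gives
$$\mathbb EZ\le4\epsilon\sqrt{np}+O(n\delta').$$
The sum over the $N$ vertices $v$ is at most $4n/\sqrt{1000}+O(1)$.

*The part limited by (E).* Condition on $\mu$ and on all pairs except $uv$. Then $\mathbb E[a_{uv}(f_u-f_u^v)]$ equals the expectation of $f_u-f_u^v$ with the edge present minus its expectation with the edge absent. By Lemma 3.2 and averaging,
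$$\mathbb E[a_{uv}(f_u-f_u^v)]\le2\epsilon\,\mathbb E|f_u-f_u^v|+O(\delta').$$
By (8), the sum over $u$ and $v$ is at most $n/500+O(1)$.

Altogether $\Gamma\le0.13n+O(1)\le|X|/2$, because $n\ge C\log n$ is large. □

*Proof of Theorem 1.5.* In case (a), let $e_{uj}=H(u,T_j)-G(u,T_j)$. In case (b), let $e_{uj}=H^U(u,U\cap T_j)-G(u,U\cap T_j)$.

The empirical densities $G(u,T_j)/N$ and $2G(u,U\cap T_j)/N$ estimate $\mu_{uj}$ with mean squared error at most $4p/N$. Truncation is $1$-Lipschitz and fixes $\mu_{uj}$. Using Jensen's inequality over $U$ in case (b), we obtain
$$\mathbb E(f_u-\mu_{uj})^2\le2\,\mathbb E\min\{2p,\,2|e_{uj}|/N\}^2+\frac{8p}N\le\frac{8p}N\big(\mathbb E|e_{uj}|+1\big).$$
The quantity $Np\ge\sqrt D/(2000\epsilon)$ exceeds any given constant when $C$ is large. Lemma 6.2 thus implies $\sum_{u,j}\mathbb E|e_{uj}|=\Omega(nkNp)$.

For any realization, Khintchine's inequality and Cauchy–Schwarz provide signs $s_1,\dots,s_k$ with
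$$\sum_u\Big|\sum_js_je_{uj}\Big|\ge\frac1{\sqrt{2k}}\sum_{u,j}|e_{uj}|.$$
Split the groups according to $s_j$, and split $X$ according to the sign of the inner sum. The left side becomes a signed sum of the errors of four $(S,T)$-cuts, so it is at most $8\alpha$. Therefore
$$\mathbb E\,\alpha=\Omega(nNp\sqrt k)=\Omega(\sqrt{m\beta}).$$
For graph outputs $\alpha\le\frac32\mathrm{err}_0$. Hence some $G\in\mathcal G_D$ with at most $m$ edges has $\mathbb E[\mathrm{err}_0]\ge c_0\sqrt{m\beta}$, for an absolute constant $c_0\in(0,1]$. This is the first claim.

For the second claim, take $c=c_0/2$ and $m=c_0^2\beta/(4\gamma^2)$. The assumptions on $\gamma$ give $\beta\le m\le nD/2$. Then
$$\mathbb E[\mathrm{err}_\gamma]\ge c_0\sqrt{m\beta}-\gamma m=\frac{c_0^2\beta}{4\gamma}.\qquad\square$$

## 7 Open problems

The saving from $D$ to $\sqrt D$ relies on Gaussian noise. Is any nontrivial approximation of sparse graphs possible under Definition 1.1 with $\delta=0$?

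Our multiplicative lower bound needs $\gamma$ to be small. Can a large approximation factor reduce the additive term below $n^{4/3}$ on general graphs?

Finally, the powers of the logarithm in Section 5 are large. For edge privacy the optimal logarithmic factor is known [19]. What is it under joint privacy?
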